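# Short proofs of the Jin–Lavaei stability certificate and of its exactness for the linear surrogate system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Lavaei showed that a semidefinite program certifies a finite $L_2$ gain for all policies that vanish at the origin and have prescribed gradient bounds, provided that the plant nonlinearity satisfies a hard integral quadratic constraint. We prove this by evaluating the matrix inequality at an extreme action, which makes their quadratic-constraint lemma unnecessary. The larger simplification concerns their converse, for a stable linear plant and causal dynamic controllers satisfying integrated sector bounds. A greedy recursion replaces the usual convexity and separation arguments. Using only the bounded real lemma, it produces one causal controller whose loop is well posed and whose gain equals the optimal value of the program. An example shows that the converse fails for memoryless controllers.

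**Key words.** Safe reinforcement learning, robust control, dissipativity, $\mathcal S$-procedure

**AMS subject classifications.** 93D09, 93D25, 68T05

## 1. Introduction

A reinforcement learning policy changes while it is trained, so a useful stability guarantee must cover a whole family of policies. Jin and Lavaei [5] gave such a guarantee for the system

$$
\dot x=Ax+B\big(\pi_t(x)+e\big)+g_t(x),\qquad x(0)=0. \tag{1.1}
$$

Here $x(t)\in\mathbb R^{n_s}$ is the state, $e(t)\in\mathbb R^{n_a}$ is the exploration signal, $\pi_t$ is the current policy, and $g_t$ is an uncertain nonlinearity. The matrix $A$ is Hurwitz.

Write $\|x\|_T^2=\int_0^T|x(t)|^2dt$, and write $\|x\|$ for the norm in $L_2[0,\infty)$. The space $L_{2e}$ consists of the signals with $\|x\|_T<\infty$ for all $T$. A loop is *well posed* if each $e\in L_{2e}$ gives a solution that depends causally on $e$ and has all its signals in $L_{2e}$.

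**Definition 1.1 (Input-output stability).** The *gain* of a well-posed loop is the least $\gamma\ge0$ such that every solution satisfies $\|x\|_T\le\gamma\|e\|_T$ for all $T\ge0$. It is infinite if there is no such $\gamma$. The loop is *stable* if its gain is finite.

Given bounds $\underline\xi_{ij}\le\overline\xi_{ij}$, the family of policies is

$$
\mathcal P(\xi)=\big\{\pi \;\big|\; \pi(0)=0,\ \ \underline\xi_{ij}\le\partial_j\pi_i(x)\le\overline\xi_{ij}\ \text{ for all } i,j,x\big\}.
$$

The normalization $\pi(0)=0$ is made in [5, §3.1], and the zero initial state is implicit there. The certificate is a linear matrix inequality $\mathrm{SDP}(\gamma)$, recalled in Section 2.1.

**Theorem 1.2 (Main result; [5, Theorems 1.2, 3.3 and 3.4]).** *Suppose that (1.1) is well posed, that $g_t$ satisfies the hard integral quadratic constraint (2.1), and that $\pi_t\in\mathcal P(\xi)$ for all $t$. If $\mathrm{SDP}(\gamma)$ is feasible, then the gain is at most $\gamma$.*

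The proof in [5] splits the policy into $n_an_s$ pieces, proves a quadratic constraint for each piece, and combines these constraints in a dissipation inequality. We test the matrix inequality at an extreme action instead. The test vector does not involve the policy, and all the multiplier terms vanish on it. The original proof was already short, so this saving is modest.

Most of the mathematical work in [5] goes into the converse, Theorem 3.13 there. It concerns a linear plant and a larger class of causal dynamic controllers, which obey the sector bounds in an integrated sense. If every well-posed loop in that class is stable, then the certificate is feasible. We replace the six lemmas and the proposition leading to this result by one construction:

- **(a)** Input pulses are chosen one at a time, with the current constraint violations serving as multipliers.
- **(b)** After $n$ pulses the input energy is $n$, while the violations are $O(\sqrt n)$.
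- **(c)** The controller plays the pulses that its sector bounds allow, and the exploration signal supplies the rest.

This also shows that the optimal $\gamma$ is exactly the worst gain in that class.

Section 2 recalls the certificate and discusses earlier work. Section 3 contains both proofs. Section 4 shows why the converse needs dynamic controllers, and Section 5 concludes.

## 2. Preliminary

### 2.1. The certificate as a quadratic form

Let $c=(\overline\xi+\underline\xi)/2$ and $\bar c=(\overline\xi-\underline\xi)/2$, both $n_a\times n_s$ matrices. For $q=(q_{ij})\in\mathbb R^{n_an_s}$, define

$$
(Wq)_i=\sum_jq_{ij},\qquad \phi_{ij}(x,q)=\bar c_{ij}^{\,2}x_j^2-(q_{ij}-c_{ij}x_j)^2 .
$$

The nonlinearity is described by a symmetric matrix $M_g$ and a stable filter

$$
\dot\psi=A_\psi\psi+B_\psi^yx+B_\psi^vv,\qquad z=C_\psi\psi+D_\psi^yx+D_\psi^vv,\qquad\psi(0)=0 .
$$

It satisfies the *hard integral quadratic constraint* if, whenever $v=g_t(x)$,

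$$
\int_0^Tz^\top M_gz\,dt\ge0\qquad\text{for all }T\ge0. \tag{2.1}
$$

With $u=\pi_t(x)+e$, the joint state $\zeta=(x,\psi)$ obeys $\dot\zeta=\underline A\zeta+\underline B_eu+\underline B_vv$, where

$$
\underline A=\begin{bmatrix}A&0\\B_\psi^y&A_\psi\end{bmatrix},\qquad
\underline B_e=\begin{bmatrix}B\\0\end{bmatrix},\qquad
\underline B_v=\begin{bmatrix}I\\B_\psi^v\end{bmatrix}.
$$

For $0<\gamma<\infty$, we call $\mathrm{SDP}(\gamma)$ *feasible* if there are $P\succeq0$ and $\lambda_{ij}\ge0$ for which the following form is negative definite:

$$
\begin{aligned}
Q(\zeta,q,v,e)={}&2\zeta^\top P\big(\underline A\zeta+\underline B_e(Wq+e)+\underline B_vv\big)+z^\top M_gz\\
&+\gamma^{-1}|x|^2-\gamma|e|^2+\sum_{i,j}\lambda_{ij}\phi_{ij}(x,q).
\end{aligned}\tag{2.2}
$$

For a linear plant ($g_t=0$), the variables $\psi,v,z$ are absent, and

$$
Q(x,q,e)=2x^\top P\big(Ax+B(Wq+e)\big)+\gamma^{-1}|x|^2-\gamma|e|^2+\sum_{i,j}\lambda_{ij}\phi_{ij}(x,q). \tag{2.3}
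$$

These are conditions (3.21) and (3.14) of [5], as used in the proofs there. We take $\phi_{ij}$ from [5, (3.10)], since the off-diagonal block of [5, (3.6)] is printed with the opposite sign.

### 2.2. The bounded real lemma

The converse uses one textbook result, a case of the Kalman–Yakubovich–Popov lemma that [5] also invokes. It concerns a single linear system without uncertainty.

**Lemma 2.1 ([3, Chapter 7]).** *Let $F$ be Hurwitz, and consider $\dot x=Fx+Hp$, $r=Ex$, $x(0)=0$. Suppose that there is $\theta<1$ such that $\|r\|\le\theta\|p\|$ for all $p\in L_2$. Then, for some $P\succ0$, the form*

$$
2x^\top P(Fx+Hp)+|Ex|^2-|p|^2
$$

*is negative definite in $(x,p)$.*

### 2.3. Related work

Integrating a storage function is the method of Willems [12]; see Seiler [9] for its use with hard constraints. Testing a Lyapunov inequality at extreme points is standard for polytopic differential inclusions [2]. Our proof of Theorem 1.2 combines these two ideas.

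The exactness of multiplier tests for structured time-varying uncertainty is due to Megretski and Treil [6] and Shamma [10]. The standard proof, given by Dullerud and Paganini [3, Chapter 8] and followed in [5], has three stages before Lemma 2.1 is applied. It shows that the attainable values of the integrated quadratic forms have a convex closure. It then glues infinitely many perturbations together to show that robust stability keeps this set away from an orthant. Finally, it obtains the multipliers from a separating hyperplane. Making the perturbation causal takes a further argument, which [5] does not supply.

Two later approaches use semidefinite duality in discrete time. You, Gattami and Doyle [13] describe the closure of the attainable Gramians by means of an approximation lemma. They take the link between separation and robust stability from the literature, and ask for a direct proof of it. Van Scoy and Lessard [11] construct worst-case trajectories from a dual solution, under an additional technical condition.

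Our proof keeps from [6, 10] the idea of spacing pulses far apart. The estimate that replaces separation is the squared-distance recursion behind Blackwell's approachability theorem [1] and Novikoff's perceptron bound [7]. The controller keeps an energy account, as in time-domain passivity control [4]. The contribution claimed here is the proof that results from combining these devices, which we have not found in the literature.

## 3. Main results

### 3.1. The certificate for nonlinear systems with uncertainty

Let $\pi\in\mathcal P(\xi)$. The function $\pi_i(x)-(cx)_i$ vanishes at $0$, and its $j$th partial derivative has absolute value at most $\bar c_{ij}$. Moving from $0$ to $x$ one coordinate at a time gives

$$
|\pi_i(x)-(cx)_i|\le\sum_j\bar c_{ij}|x_j|\qquad\text{for all }i. \tag{3.1}
$$

Theorem 1.2 is therefore contained in the following statement.

**Theorem 3.1.** *Suppose that $\mathrm{SDP}(\gamma)$ is feasible and that (2.1) holds. Consider a solution of (1.1) such that $\pi_t$ satisfies (3.1) at $x(t)$ for all $t\le T$. Then $\|x\|_T\le\gamma\|e\|_T$.*

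*Proof.* Let $V=\zeta^\top P\zeta$. At a given time, put $b=\underline B_e^\top P\zeta$, choose $\sigma_i\in\{-1,1\}$ with $\sigma_ib_i=|b_i|$, and set

$$
q_{ij}=c_{ij}x_j+\sigma_i\bar c_{ij}|x_j| .
$$

Then every $\phi_{ij}(x,q)$ is zero, and (3.1) gives $b^\top\pi_t(x)\le b^\top Wq$. Hence, for almost every $t\le T$,

$$
\dot V+z^\top M_gz+\gamma^{-1}|x|^2-\gamma|e|^2=Q(\zeta,q,v,e)+2b^\top\big(\pi_t(x)-Wq\big)\le0 .
$$

Integrate over $[0,T]$, and use $V(0)=0\le V(T)$ and (2.1). ∎

**Remark 3.2.** The bound (3.1) also holds for nonsmooth policies, such as ReLU networks, that vanish at $0$ and have coordinatewise difference quotients in $[\underline\xi_{ij},\overline\xi_{ij}]$.

The local version in [5] is covered too. Suppose that a differentiable policy with $\pi(0)=0$ obeys the gradient bounds on a set $\mathcal B$ that is star-shaped about $0$. The mean value theorem on the segment $[0,x]$ gives (3.1) on $\mathcal B$. Theorem 3.1 then applies while the trajectory stays in $\mathcal B$, a proviso that is tacit in [5].

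### 3.2. Analysis of conservatism for linear systems

From now on $g_t=0$. The surrogate system of [5, §3.4] is

$$
\dot x=Ax+B(Wq+e),\qquad q=\tilde\pi(x),\qquad x(0)=0. \tag{3.2}
$$

Call an operator $\tilde\pi:L_{2e}\to L_{2e}$ *admissible* if it is causal, makes (3.2) well posed, and satisfies

$$
\|\tilde\pi_{ij}(y)-c_{ij}y_j\|_T\le\bar c_{ij}\|y_j\|_T\qquad\text{for all }y,\,T,\,i,\,j. \tag{3.3}
$$

Such an operator is bounded. For a causal operator, truncating the input shows that (3.3) is equivalent to $\int_0^\infty\phi_{ij}(y,\tilde\pi(y))\,dt\ge0$ for all $y\in L_2$ and all $i,j$.

We read the hypothesis of [5, Theorem 3.13] as its proof uses it: stability is assumed for all operators satisfying these integrated constraints. The same notation is also used in [5] for memoryless maps with pointwise sector bounds. Section 4 shows that the theorem would be false for that class.

**Theorem 3.3.** *Let $A$ be Hurwitz and $g_t=0$. Let $\gamma_*$ be the infimum of the $\gamma$ for which $\mathrm{SDP}(\gamma)$ is feasible, with $\gamma_*=\infty$ if there are none. Then every admissible controller gives gain at most $\gamma_*$, and some admissible controller gives gain exactly $\gamma_*$.*

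*In particular, if (3.2) is stable for each admissible controller, then $\mathrm{SDP}(\gamma)$ is feasible for some $\gamma$.*

*Proof.* For the upper bound, integrate $Q\le0$ along (3.2). By (3.3), each $\phi_{ij}$ has a nonnegative integral, so $\|x\|_T\le\gamma\|e\|_T$ for every feasible $\gamma$.

Put $A_c=A+Bc$. The admissible controller $q_{ij}=c_{ij}x_j$ gives the loop $\dot x=A_cx+Be$, and it settles the case $\gamma_*=0$. Its response to $e=c\exp(At)x_0\in L_2$ is $\exp(A_ct)x_0-\exp(At)x_0$. If $A_c$ is not Hurwitz, this lies outside $L_2$ for some $x_0$, so the gain and $\gamma_*$ are both infinite. We may thus assume that $\gamma_*>0$ and that $A_c$ is Hurwitz.

Consider the open-loop system

$$
\dot x=A_cx+B(p_0+Wp),\qquad r_0=x/\gamma_*,\qquad r_{ij}=\bar c_{ij}x_j, \tag{3.4}
$$

where $1/\infty=0$. Its input $p$ has channels $p_0\in\mathbb R^{n_a}$ and $p_{ij}\in\mathbb R$, and $W$ acts on the latter. The index $k$ runs over $0$ and all pairs $ij$.

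A *pulse* is an input $h$ on a finite interval $[0,L]$ with $\|h\|_L=1$. Its *cost* from the initial state $x_0$ is the vector with entries

$$
a_k(x_0,h)=\|h_k\|_L^2-\|r_k\|_L^2 .
$$

The cost is continuous in $x_0$. Since (3.4) has finite gain, there is a constant $C$ with $|a(0,h)|<C$ for all pulses.

**Step 1. For every vector $d\ge0$, some pulse has $d^\top a(0,h)<1$.**

Suppose not. By scaling and letting $L\to\infty$, the response from $x(0)=0$ satisfies

$$
\sum_kd_k\|r_k\|^2\le\sum_k(d_k-1)\|p_k\|^2\qquad\text{for all }p\in L_2 .
$$

Inputs confined to one channel show that every $d_k\ge1$. The map $(\sqrt{d_k}\,p_k)\mapsto(\sqrt{d_k}\,r_k)$ therefore has squared gain at most $1-1/\max_kd_k<1$. By Lemma 2.1, the form

$$
2x^\top P\big(A_cx+B(p_0+Wp)\big)+\sum_kd_k\big(|r_k|^2-|p_k|^2\big)
$$

is negative definite for some $P\succ0$. It remains so when $r_0$ is replaced by $x/\gamma$, with $1/\gamma$ slightly larger than $1/\gamma_*$. Multiply it by $\gamma/d_0$, and substitute $p_0=e$ and $p_{ij}=q_{ij}-c_{ij}x_j$. The result has the form (2.3). Thus $\mathrm{SDP}(\gamma)$ is feasible with $\gamma<\gamma_*$, a contradiction.

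**Step 2. A trajectory with small violations.**

Starting from $x(0)=0$, we construct an input $p$ and times $0=T_0<T_1<\cdots$, with $p$ of unit energy on each $[T_n,T_{n+1})$. Write

$$
D_k(n)=\|p_k\|_{T_n}^2-\|r_k\|_{T_n}^2 .
$$

At time $T_n$, let $d=D(n)^+$ be the entrywise positive part, and take the pulse $h$ given by Step 1. Apply zero input for at least one time unit, and until the state $x_0$ is so small that $a=a(x_0,h)$ satisfies $d^\top a<1$ and $|a|<C$. Then apply $h$, and let $T_{n+1}$ be the time at which it ends.

Waiting cannot increase any $D_k$, so $D(n+1)\le d+a$ entrywise. Consequently

$$
|D(n+1)^+|^2\le|d+a|^2\le|D(n)^+|^2+2+C^2 .
$$

With $K=\sqrt{2+C^2}$, we obtain $T_n\to\infty$ and

$$
\|p\|_{T_n}^2=n,\qquad D_k(n)\le K\sqrt n\quad\text{for all }k. \tag{3.5}
$$

The signals $p$, $x$, $r$ and the times $T_n$ are now fixed.

**Step 3. The controller.**

For any $y\in L_{2e}$, define $\tilde\pi_{ij}(y)=c_{ij}y_j+w_{ij}$, where on $[T_n,T_{n+1})$

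$$
w_{ij}=\begin{cases}p_{ij}&\text{if }\ \|w_{ij}\|_{T_n}^2+1\le\bar c_{ij}^{\,2}\|y_j\|_{T_n}^2,\\[2pt]0&\text{otherwise.}\end{cases} \tag{3.6}
$$

Since $p_{ij}$ has energy at most $1$ on each interval, induction gives

$$
\|w_{ij}\|_{T_{n+1}}\le\bar c_{ij}\|y_j\|_{T_n}, \tag{3.7}
$$

which implies (3.3). On each interval, $w$ is determined by the past, and (3.2) is a linear differential equation with a known input. The loop thus has a unique causal solution, and $\tilde\pi$ is admissible.

**Step 4. Its gain is at least $\gamma_*$.**

Take $y=x$ in (3.6), and fix a pair $ij$. At each time $w_{ij}$ equals $p_{ij}$ or $0$, so the energy that the controller omits is

$$
s(n):=\|p_{ij}-w_{ij}\|_{T_n}^2=\|p_{ij}\|_{T_n}^2-\|w_{ij}\|_{T_n}^2 .
$$

If the test in (3.6) succeeds at $T_n$, then $s(n+1)=s(n)$. If it fails, then $s(n+1)\le s(n)+1<D_{ij}(n)+2$. By (3.5) and induction, $s(n)\le K\sqrt n+2$.

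Comparing (3.2) with (3.4), we see that $x$ is the closed-loop response to

$$
e=p_0+W(p-w).
$$

The bounds on $D_0(n)$ and on the omitted energies give

$$
\|e\|_{T_n}\le\|x\|_{T_n}/\gamma_*+O(n^{1/4}).
$$

Summing the inequalities in (3.5) over $k$ gives $\|r\|_{T_n}^2\ge n-O(\sqrt n)$. Since $r$ is a fixed matrix times $x$, it follows that $\|x\|_{T_n}/n^{1/4}\to\infty$. Hence

$$
\limsup_{n\to\infty}\frac{\|e\|_{T_n}}{\|x\|_{T_n}}\le\frac1{\gamma_*},
$$

and the gain is at least $\gamma_*$. ∎

**Remark 3.4 (Linear controllers suffice).** The statement in [5] does not require linearity, but the worst controller can be made linear by causal interpolation, an idea found in Poolla and Tikku [8].

Fix $ij$, keep $w$ from Step 4, and put $\alpha_n=\|r_{ij}\|_{T_n}^2$ and $\beta_n=\|w_{ij}\|_{T_n}^2$. By (3.7), $\beta_{n+1}\le\alpha_n$. Given $y$, define a step function $f$ on each nonempty interval $[\alpha_n,\alpha_{n+1})$ by

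$$
f=\frac1{\alpha_{n+1}-\alpha_n}\int_{T_n}^{T_{n+1}}\bar c_{ij}\,y_j\,r_{ij}\,dt .
$$

On $[T_n,T_{n+1})$, let $\hat w_{ij}$ be $w_{ij}$ times the mean of $f$ over $[\beta_n,\beta_{n+1})$, or zero if that interval is empty. This depends linearly on $y$, and only on its values before $T_n$. Two applications of Cauchy–Schwarz give

$$
\|\hat w_{ij}\|_{T_{n+1}}^2\le\int_0^{\alpha_n}f^2\le\bar c_{ij}^{\,2}\|y_j\|_{T_n}^2 .
$$

Thus $y\mapsto(c_{ij}y_j+\hat w_{ij})$ is linear and admissible. For $y=x$ we have $f=1$ and $\hat w=w$, so Step 4 applies unchanged.

## 4. Example

We show that stability under all memoryless sector-bounded controllers does not imply feasibility. This is an instance of the familiar conservatism of the circle criterion. For small $\varepsilon>0$, consider

$$
\dot x_1=x_2,\qquad\dot x_2=-x_1-\varepsilon x_2+q_{11}+q_{12}+e,
$$

with $c=0$, $\bar c_{11}=\varepsilon$ and $\bar c_{12}=0$.

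**The certificate is infeasible.** The signals $x=(\cos t,-\sin t)$, $q_{11}=\varepsilon x_2$ and $q_{12}=e=0$ solve these equations. Over one period, $\frac{d}{dt}(x^\top Px)$ and both $\phi_{1j}$ integrate to zero. The integral of (2.3) is therefore positive for every $P$, $\lambda$ and $\gamma$.

**Pointwise sector bounds give stability.** Suppose that $|q_{11}|\le\varepsilon|x_1|$ and $q_{12}=0$ at all times. Write $x=\rho(\cos\theta,\sin\theta)$ and $f(\theta)=|\sin\theta\cos\theta|-\sin^2\theta$. When $e=0$,

$$
\dot\rho/\rho\le\varepsilon f(\theta),\qquad\dot\theta=-1+O(\varepsilon).
$$

The mean $\mu$ of $f$ is negative, because $\sin^2\theta$ has mean $1/2$ and $|\sin\theta\cos\theta|<1/2$ almost everywhere. Choose a periodic $F$ with $F'=f-\mu$, and put $V=\rho^2\exp(2\varepsilon F(\theta))$. When $e=0$,

$$
\frac{\dot V}{2V}\le\varepsilon f+\varepsilon(f-\mu)\big(-1+O(\varepsilon)\big)=\varepsilon\mu+O(\varepsilon^2).
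$$

The function $V$ is continuously differentiable and homogeneous of degree two. For small fixed $\varepsilon$ and arbitrary $e$, there are therefore constants $\delta,C'>0$ with $\dot V\le-\delta|x|^2+C'|x||e|$. Integrating from $x(0)=0$ gives $\|x\|_T\le(C'/\delta)\|e\|_T$.

## 5. Conclusions

The certificate of [5] follows from the growth bound (3.1) and one evaluation of the matrix inequality. For stable linear plants and causal controllers with integrated sector bounds, its converse follows from the bounded real lemma and a greedy choice of pulses. That construction gives a causal controller attaining the optimal bound, with no convexity lemma or separation theorem. For memoryless controllers, the certificate can be strictly conservative.

## References

[1] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956), pp. 1–8.

[2] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.

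[3] G. E. Dullerud and F. Paganini, *A Course in Robust Control Theory: A Convex Approach*, Springer, 2000.

[4] B. Hannaford and J.-H. Ryu, *Time-domain passivity control of haptic interfaces*, IEEE Trans. Robot. Automat., 18 (2002), pp. 1–10.

[5] M. Jin and J. Lavaei, *Stability-certified reinforcement learning: A control-theoretic perspective*, arXiv:1810.11505, 2018.

[6] A. Megretski and S. Treil, *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control, 3 (1993), pp. 301–319.

[7] A. B. J. Novikoff, *On convergence proofs on perceptrons*, in Proc. Symposium on the Mathematical Theory of Automata, 1962, pp. 615–622.

[8] K. Poolla and A. Tikku, *Robust performance against time-varying structured perturbations*, IEEE Trans. Automat. Control, 40 (1995), pp. 1589–1602.

[9] P. Seiler, *Stability analysis with dissipation inequalities and integral quadratic constraints*, IEEE Trans. Automat. Control, 60 (2015), pp. 1704–1709.

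[10] J. S. Shamma, *Robust stability with time-varying structured uncertainty*, IEEE Trans. Automat. Control, 39 (1994), pp. 714–724.

[11] B. Van Scoy and L. Lessard, *Integral quadratic constraints: Exact convergence rates and worst-case trajectories*, arXiv:1903.07668, 2019.

[12] J. C. Willems, *Dissipative dynamical systems, Parts I and II*, Arch. Rational Mech. Anal., 45 (1972), pp. 321–393.

[13] S. You, A. Gattami, and J. C. Doyle, *Primal robustness and semidefinite cones*, arXiv:1503.07561, 2015.
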